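\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\MP}{\mathrm{mpPTF}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Rigidity of Random Anchors and the Worst-Case Cost\\
of Local Modifications on the Boolean Cube}
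\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changing a Boolean function at $d$ inputs increases its nearest-neighbor
(NN) complexity by at most $2d$. Redina proved this bound and asked whether
the coefficient $2$ can be lowered on the Boolean cube. We show that the
bound is attained there for every $d$. Let $m$ be even with
$100n\le m\le2^{n^{1/20}}$, and let $f$ be defined by $m$ random anchors,
half of each label, planted just outside random vertices of the $n$-cube.
For an absolute constant $\eps>0$, the following statements hold with
probability $1-o(1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The NN complexity of $f$ is exactly $m$. Every optimal representation
reproduces the planted anchors up to distance $m^{-\omega(1)}$.
\item Changing $f$ at any $d\le\eps m/2$ of the chosen vertices gives a
function of NN complexity exactly $m+2d$.
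\item For $d=\lfloor\eps m/2\rfloor$, the modified function needs a constant
factor more anchors than min-plus forms. Adding an irrelevant variable
lowers its NN complexity by a constant factor.
\end{enumerate}
These results come from a rigidity theorem for representations with at most
$(1+\eps)m$ anchors. Rigidity fails when $2m$ anchors are allowed.
\end{abstract}

\noindent\textbf{Keywords:} Boolean functions, nearest-neighbor complexity,
local modifications, min-plus threshold functions, rigidity.

\section{Introduction}\label{sec:intro}

A nearest-neighbor representation assigns to each input the label of the
closest anchor. A min-plus representation assigns the label of the smallest
of several affine forms. Squared distances are affine on the Boolean cube,
so an anchor is a form whose constant term is dictated by its slope.

Redina~\cite{Redina} showed that changing $d$ values of a function on the
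cube costs at most $d$ forms and at most $2d$ anchors. The second anchor is
necessary on a domain of three collinear points. The cube contains no such
triple, and \cite[Section~7]{Redina} asks whether the coefficient can be
improved there.

The question is difficult for two reasons. First, if $d\ge1$ changes cost
$2d$ anchors, then the new function needs more anchors than forms. A lower
bound that also applies to min-plus representations cannot certify this.
Second, it is not enough to show that one given representation is hard to
repair. An optimal representation of the new function could have entirely
different anchors and cells. We address both points by describing all
near-optimal representations of suitable random functions.

\paragraph{Related work.}
Hajnal, Liu, and Tur\'an~\cite{HLT} proved that parity has NN complexity
$n+1$. Kilic, Sima, and Bruck~\cite{KSB} extended this to periodic symmetric
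functions. The exact values in these papers are at most $n+1$. Larger lower
bounds come from sign-rank~\cite{HP,HLT} or from counting, and they are not
known to be exact. Anthony~\cite{Anthony} improved the counting bound by
enumerating sign patterns, a method we also use. He obtained exact values
in the different model where the anchors must be Boolean.

Hajnal, Liu, and Tur\'an~\cite[Section~8]{HLT} pointed out that separating
anchors from forms would require a new kind of lower bound. DiCicco,
Podolskii, and Reichman~\cite{DPR} showed that forms can be converted to
anchors using one extra dimension. We are not aware of an earlier function
on the cube for which the two minimum sizes were shown to differ.

Recovering the generators of a given Voronoi diagram is a classical
problem~\cite{AB}, and Section~\ref{sec:locate} uses linear algebra of the
same kind. In our setting only binary labels on the cube are given. Most
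of the proof is needed to show that a competing representation has the same
cell boundaries at all.

\paragraph{Our results.}
Let $m$ be even, with $100n\le m\le2^{n^{1/20}}$. We plant $m$ labeled
anchors just outside random vertices $\sigma_1,\ldots,\sigma_m$
(Definition~\ref{def:planted}) and let $f$ be the resulting function.
With high probability, every representation of $f$ with at most
$(1+\eps)m$ anchors has an anchor near each $\sigma_v$. If there is only
one such anchor, it nearly coincides with the planted one
(Theorem~\ref{thm:rigid}). This remains true after arbitrary changes of $f$
near the vertices $\sigma_v$. Here $\eps=10^{-14}$; we have not optimized it.

Let $f_D$ be obtained by changing $f$ at the vertices $\sigma_v$ with
$v\in D$. We deduce that, with high probability,
\[
\NN(f_D)=m+2|D|\qquad\text{for all }D\subseteq[m]\text{ with }|D|\le\eps m/2
\]
(Theorem~\ref{thm:exact}). The worst-case cost of $d$ changes on the cube
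is therefore exactly $2d$. It is attained with polylogarithmically many
variables and initial complexity $O(d)$ (Corollary~\ref{cor:sharp}).
The same functions separate anchors from forms by a constant factor
(Corollary~\ref{cor:separation}).

The proof begins with a counting argument that is tight up to a factor
$1+o(1)$. A convex cell that presses against the boundary between two
planted cells reveals the difference of the two planted anchors to high
precision. A near-optimal representation cannot afford to reveal the same
information twice. Most planted boundaries must therefore be realized by
a single pair of anchors, and this determines the positions of most anchors.
Euclidean geometry then recovers the remaining ones and makes the count exact.

Section~\ref{sec:local} states the rigidity theorem and derives the cost of
modifications. Section~\ref{sec:forms} compares the two models.
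Sections~\ref{sec:geometry} and~\ref{sec:count} prove rigidity, and
Section~\ref{sec:consequences} records consequences and open questions.
Two probabilistic estimates are proved in the appendices.

\paragraph{AI methodology.}
This manuscript and its proofs were produced by an AI model. They have not
been checked by a referee or a proof assistant.

\section{Preliminaries}\label{sec:prelim}

We work on $\cube$. Passing to $\{0,1\}^n$ changes neither complexity
measure. Write $\dist(f,g)$ for the number of inputs where $f$ and $g$
differ, and $\norm\cdot$ for the Euclidean norm. Logarithms are to base two.

\begin{definition}[Representations]
An \emph{NN representation} of $g:\cube\to\{0,1\}$ is a finite nonempty set
$B\subset\R^n$ of anchors, labeled $0$ or $1$, such that all anchors nearest
to an input $x$ have label $g(x)$. A \emph{min-plus representation} is a
finite nonempty set of labeled integer affine forms such that $g(x)=1$
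exactly when a form of label $1$ attains the minimum at $x$. The minimum
sizes are $\NN(g)$ and $\MP(g)$.
\end{definition}

\begin{theorem}[Redina {\cite[Theorems 5 and 9]{Redina}}]\label{thm:redina}
For functions $f,g$ on the cube with $\dist(f,g)=d$,
\[
|\NN(f)-\NN(g)|\le2d,\qquad |\MP(f)-\MP(g)|\le d .
\]
\end{theorem}

The \emph{score} of a point $b\in\R^n$ is the affine function
\[
s_b(x)=\ip bx-\norm b^2/2 .
\]
Nearer anchors have higher scores. Fix an order on the anchors of a
representation, and say that $b$ \emph{wins} $x$ if it is the first anchor
nearest to $x$. The winner has a strictly higher score than every anchor of
the other label. For an affine function $F$, put
$\norm F_\infty=\max_{x\in\cube}|F(x)|$. This is also the sum of the
absolute values of its coefficients. Error terms for affine functions refer
to this norm.

Throughout, $n$ is large, $m=2k$ satisfies $100n\le m\le2^{n^{1/20}}$, and
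\[
\eps=10^{-14},\qquad \ell=\log m,\qquad \rho=n^{-1/5},\qquad
\tau=2^{-\ell^2},\qquad \gamma=2^{-\ell^{3/2}} .
\]
Thus $\gamma$ and $\tau$ are smaller than any fixed power of $1/m$, while
$1/\tau\le2^{n^{1/10}}$. Implicit constants are absolute. \emph{With high
probability} means with probability $1-o(1)$ as $n\to\infty$, uniformly in $m$.

\begin{definition}[Planted functions]\label{def:planted}
Choose $\sigma_1,\ldots,\sigma_m\in\cube$ and numbers
$\xi_{v,c}\in[\rho,2\rho]$ independently and uniformly, where $v\in[m]$ and
$c\in[n]$. The \emph{planted anchors} $a_v$ have coordinates
\[
a_{v,c}=\sigma_{v,c}(1+\xi_{v,c}).
\]
The label $\lambda(v)$ of $a_v$ is $1$ on $I=[k]$ and $0$ on
$J=[m]\setminus I$. Almost surely there are no distance ties, so these
anchors represent a function $f$. A \emph{local variant} of $f$ is a
function that agrees with $f$ at every input whose Hamming distance from
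each $\sigma_v$ is at least $n/8$.
\end{definition}

By Hoeffding's inequality, with high probability
\begin{equation}\label{eq:orth}
|\ip{\sigma_u}{\sigma_v}|\le n^{2/3}\qquad(u\ne v).
\end{equation}
We fix signs with this property. All further probabilities concerning $f$
are over the numbers $\xi_{v,c}$. Note that $\norm{a_v}^2=(1+o(1))n$ and
$\ip{a_u}{a_v}=o(n)$ for $u\ne v$.

\section{Local modifications of planted functions}\label{sec:local}

For a representation $B$, let $B_v$ consist of its anchors within distance
$\sqrt n/2$ of $\sigma_v$. These sets are disjoint, since
$\norm{\sigma_u-\sigma_v}=(\sqrt2+o(1))\sqrt n$ for $u\ne v$.

\begin{theorem}[Rigidity]\label{thm:rigid}
With high probability, the following holds for every NN representation $B$
of a local variant of $f$ with $|B|\le(1+\eps)m$, and for every $v\in[m]$.
\begin{enumerate}[(a)]
\item Some anchor of label $\lambda(v)$ is within distance $\sqrt n/4$ of
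$\sigma_v$.
\item If $h\in B_v$ and no other anchor of $B_v$ wins an input different
from $\sigma_v$, then $\norm{h-a_v}\le\sqrt\tau$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:geometry}. We first apply the theorem.

\begin{theorem}[Exact cost of modifications]\label{thm:exact}
For $D\subseteq[m]$, let $f_D$ differ from $f$ exactly at the vertices
$\sigma_v$ with $v\in D$. With high probability,
\[
\NN(f_D)=m+2|D|\qquad\text{whenever }|D|\le\eps m/2 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:redina}. An optimal
representation $B$ of $f_D$ therefore has at most $(1+\eps)m$ anchors, and
Theorem~\ref{thm:rigid} applies. Every $B_v$ is nonempty. It remains to show
that $|B_v|\ge3$ for $v\in D$.

Put $y=\sigma_v$, and let $y^c$ be $y$ with coordinate $c$ flipped. The
planted anchor nearest to $y$ and to each $y^c$ is $a_v$. Hence
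$f_D(y^c)=\lambda(v)$ and $f_D(y)\ne\lambda(v)$. By part~(a), the winners
of these inputs lie within $\sqrt n/4+4$ of $y$, so they belong to $B_v$.

Suppose that $|B_v|\le2$. Then $B_v=\{h,h'\}$, where $h$ wins every $y^c$
and $h'$ wins $y$. The function $F=s_{h'}-s_h$ satisfies $F(y)>0>F(y^c)$
for all $c$. For every input $x\ne y$, we get
\[
F(x)=F(y)+\sum_{c:\,x_c\ne y_c}\bigl(F(y^c)-F(y)\bigr)<0 .
\]
Thus $h'$ wins only $y$. Part~(b) gives $y_ch_c\ge1+\rho-\sqrt\tau>1$ for
every $c$. Since $2y_c(h'_c-h_c)=F(y)-F(y^c)>0$, it follows that
\[
y_ch'_c>y_ch_c>1\qquad(c\in[n]).
\]
So $h'$ is farther from $y$ than $h$ in every coordinate, and it cannot win
$y$. This is a contradiction.
\end{proof}

\begin{corollary}[Sharpness on the cube]\label{cor:sharp}
For every $d\ge1$ there are functions $f,g$ on a Boolean cube of dimension
$O(\log^{20}(d+1))$ such that
\[
\dist(f,g)=d,\qquad \NN(f)=O(d),\qquad \NN(g)=\NN(f)+2d .
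\]
\end{corollary}

\begin{proof}
Let $m$ be the least even integer exceeding both $2d/\eps$ and a large
constant, and put $n=\lceil\log^{20}m\rceil$. Apply Theorem~\ref{thm:exact}
to the empty set and to a set of size $d$.
\end{proof}

\section{Anchors and affine forms}\label{sec:forms}

The next proposition limits any separation between the models. Its two
constructions are variants of the extra-coordinate conversion of~\cite{DPR}.

\begin{proposition}\label{prop:convert}
Let $g$ be a function on $\cube$, and let $\widetilde g(x,x_{n+1})=g(x)$. Then
\[
\NN(\widetilde g)=\MP(g)\le\NN(g)\le2\,\MP(g).
\]
In the last bound, all anchors can be placed arbitrarily far from the cube.
\end{proposition}

\begin{proof}
Perturb the anchors of a representation to rational points, negate their
scores, and clear denominators. This proves $\MP(g)\le\NN(g)$ and
$\MP(g)\le\MP(\widetilde g)\le\NN(\widetilde g)$.

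Now take an optimal min-plus representation without ties at any input, as
provided by~\cite[Lemma~12]{Redina}. Negate its forms, so that the largest
one determines $g$. Replace a form $\ip wx+\beta$ by the anchor $(w,h)$ with
$h=(T-2\beta-\norm w^2)^{1/2}$. Its score is
$\ip wx+\beta+hx_{n+1}-T/2$. The differences between the numbers $h$ tend to
zero as $T\to\infty$. For large $T$, these anchors represent $\widetilde g$.

For the last bound, write the restriction of a form to the facet $x_n=\pm1$
as $\ip{w'}{x'}+\beta_\pm$, where $x'=(x_1,\ldots,x_{n-1})$. Use the two
anchors $(w',\pm h_\pm)$, where $h_\pm>0$ solves
\[
h_\pm-h_\pm^2/2=\beta_\pm+\norm{w'}^2/2-T .
\]
On its own facet, such an anchor has score $\ip{w'}{x'}+\beta_\pm-T$. On the
other facet its score is smaller by $2h_\pm$, which tends to infinity with
$T$. For large $T$, each facet is thus classified correctly by its own anchors.
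\end{proof}

\begin{corollary}[Separation]\label{cor:separation}
With high probability, every $g=f_D$ with $|D|=\lfloor\eps m/2\rfloor$ satisfies
\[
\NN(g)\ge(1+\eps/3)\,\MP(g)=(1+\eps/3)\,\NN(\widetilde g).
\]
\end{corollary}

\begin{proof}
We have $\MP(f)\le m$, so $\MP(g)\le m+|D|$ by Theorem~\ref{thm:redina}.
Compare this with $\NN(g)=m+2|D|$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:convert} represents $f$ by at most $2m$ anchors, none
of them near the cube. Theorem~\ref{thm:rigid} is therefore false with $2m$
in place of $(1+\eps)m$.
\end{remark}

\section{Geometry of a near-optimal representation}\label{sec:geometry}

\subsection{Interfaces between planted cells}\label{sec:interfaces}

An \emph{interface} is a pair $e=\{i,j\}$ with $i\in I$ and $j\in J$. Put
$W_e=s_{a_i}-s_{a_j}$. Let $G_e$ consist of the inputs $x$ such that
\[
\tfrac12n^{9/10}\le\ip{\sigma_v}x\le\tfrac34n\quad(v\in e),\qquad
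\ip{\sigma_v}x\le\tfrac14n^{9/10}\quad(v\notin e).
\]
This set is cut out by $m+2$ halfspaces that depend only on the signs. On
the cube, $s_{a_v}(x)$ differs from $\ip{\sigma_v}x-n/2$ by at most
$5n^{4/5}$. The planted anchor nearest to a point of $G_e$ is therefore
$a_i$ or $a_j$. Consequently, every local variant $g$ satisfies
\begin{equation}\label{eq:sign}
g(x)=1\iff W_e(x)>0\qquad(x\in G_e).
\end{equation}

Put $t_0=n^{-1/10}$. For $t\in\{t_0,1/4\}$, let $\mu_{e,t}$ be the product
measure on $\cube$ with mean $t(\sigma_i+\sigma_j)$. By~\eqref{eq:orth} and
Hoeffding's inequality, the complement of $G_e$ has measure
$\exp(-\Omega(n^{4/5}))$.

We examine a representation in thin layers on the two sides of $W_e=0$. The
functions
\[
\kappa_\pm(u)=\tau^{-1}\max\{0,\,1-|u/\tau\mp1|\}
\]
are probability densities on $(0,2\tau)$ and $(-2\tau,0)$. Let
$\nu^\pm_{e,t}$ be the probability measures proportional to
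$\kappa_\pm(W_e(x))\,\mu_{e,t}(x)$. We omit subscripts when they are fixed.

The proof uses three properties of the planted anchors. The first says that
an affine function separating the two layers must be almost a multiple of
$W_e$. It is proved in Appendix~\ref{app:layers}.

\begin{lemma}[Thin layers]\label{lem:layers}
With high probability, the following holds for all $e$ and both values of $t$.
\begin{enumerate}[(a)]
\item $\E_\mu\kappa_\pm(W)\ge1/n$, and $\mu(|W-u|\le4\tau)\le\tau$ for every
$u\in\R$.
\item If an affine function $F$ satisfies $\nu^+(F>0)\ge1-n^{-2}$ and
$\nu^-(F<0)\ge1-n^{-2}$, then $\norm{F-\alpha W}_\infty=O(n\tau\alpha)$ for
some $\alpha>0$.
\end{enumerate}
\end{lemma}

Part~(a) implies that every set $X$ of inputs satisfies
\begin{equation}\label{eq:transfer}
\nu^\pm(X)\le(n/\tau)\,\mu\bigl(X\cap\{|W|\le2\tau\}\bigr).
\end{equation}
In particular, a set of $\mu$-measure $\exp(-\Omega(n^{3/5}))$ has
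$\nu^\pm$-measure $o(n^{-2})$.

The second property says that no sphere or hyperplane passes very close to
half of the planted anchors. It is proved in Appendix~\ref{app:position}.

\begin{lemma}[General position]\label{lem:position}
With high probability, for every nonzero $(\alpha,L,\beta)\in\R\times\R^n\times\R$,
fewer than $m/2$ indices $v$ satisfy
\[
\bigl|\alpha\norm{a_v}^2+\ip L{a_v}+\beta\bigr|
\le n^{-5}\max\{|\alpha|,|L_1|,\ldots,|L_n|,|\beta|\}.
\]
\end{lemma}

The third property is the counting bound. A pair $(P,N)$ of finite subsets
of $\R^n$ \emph{exposes} an interface $e$ if, for some $b\in P$, the function
$W_e$ has constant sign on the set
\[
U=\{x\in G_e:s_b(x)>s_{b'}(x)\text{ for all }b'\in N\}
\]
and
\[
\mu_{e,t_0}\bigl(U\cap\{|W_e|\le2\tau\}\bigr)\ge\gamma\tau/n .
\]

\begin{proposition}[Counting exposed interfaces]\label{prop:count}
With high probability, the following holds for all $A\subseteq[m]$ and all
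pairs $(P,N)$. If every $v\notin A$ is joined to an element of $A$ by an
interface exposed by $(P,N)$, then
\[
|P|+|N|\ge m-|A|-\eps m .
\]
\end{proposition}

We prove this in Section~\ref{sec:count}. For the rest of the present
section, assume these three properties and fix a representation $B$ as in
Theorem~\ref{thm:rigid}.

\subsection{Attaching anchors to indices}

In this subsection and the next, $t=t_0$. An anchor of label $1$
\emph{touches} $e$ if the inputs of $G_e$ that it wins have
$\nu_e^+$-measure at least $\gamma$. For label $0$, use $\nu_e^-$ instead.
An anchor \emph{owns} $e$ if it is the only anchor of its label that
touches $e$.

By~\eqref{eq:sign}, anchors of label $1$ win all inputs of $G_e$ in the
support of $\nu_e^+$, and similarly for label $0$. Since
$\gamma|B|=o(n^{-2})$, we obtain three facts.
\begin{itemize}[leftmargin=*]
\item Every interface is touched by anchors of both labels.
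\item An owner wins a set of measure at least $1-n^{-2}$ in its layer. Hence
Lemma~\ref{lem:layers}(b) applies to the difference of the scores of two
owners of the same interface.
\item Suppose that $b\in P$ touches $e$, and $N$ is the set of all anchors
of $B$ with the label opposite to that of $b$. Then $(P,N)$ exposes $e$, by
\eqref{eq:sign} and~\eqref{eq:transfer}.
\end{itemize}

An anchor is \emph{attached} to $v\in[m]$ if it owns all but at most
$k/\ell$ of the $k$ interfaces containing $v$. Each index has at most one
attached anchor of each label.

\begin{lemma}\label{lem:attached}
At least $(1-7\sqrt\eps)m$ anchors of $B$ are attached to some index.
\end{lemma}

\begin{proof}
Form $A$ by sampling $\lceil\ell^3\rceil$ indices independently from each of
$I$ and $J$. Suppose that $b$ is not attached to $v$. Then more than a
$1/\ell$ fraction of the interfaces containing $v$ are touched by another
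anchor with the label of $b$. The probability that none of these interfaces
joins $v$ to $A$ is at most $\exp(-\ell^2)$. There are at most $2m^2$ pairs
$(b,v)$, so we can fix $A$ for which this never happens.

Let $T_v$ be the set of anchors of label $1$ that touch an interface joining
$v$ to $A$. This set is nonempty. By the choice of $A$, if $T_v=\{b\}$, then
$b$ is attached to $v$.

Suppose that $q$ anchors of label $1$ are attached to no index. Form a graph
on them by choosing one edge inside each $T_v$ that consists entirely of
such anchors. There are at most $m$ edges. Tur\'an's theorem gives an
independent set of size at least $q^2/(q+2m)\ge q^2/(4m)$. Delete this set
from the anchors of label $1$, and let $P$ consist of the remaining ones.
Then $P$ meets every $T_v$. Let $N$ consist of all anchors of label $0$.
Proposition~\ref{prop:count} gives
\[
(1+\eps)m-\frac{q^2}{4m}\ \ge\ |B|-\frac{q^2}{4m}\ \ge\ m-|A|-\eps m\ \ge\ (1-2\eps)m .
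\]
Thus $q\le\sqrt{12\eps}\,m$ and $|B|\ge(1-2\eps)m$. The same bound on the
number of unattached anchors holds for label $0$. Finally,
$2\eps+2\sqrt{12\eps}\le7\sqrt\eps$.
\end{proof}

\subsection{Locating most of the anchors}\label{sec:locate}

\begin{lemma}\label{lem:core}
There is a set $K\subseteq[m]$, with at least $k-8\sqrt\eps\,m$ elements in
each of $I$ and $J$, such that each $v\in K$ has an attached anchor $b_v$ of
label $\lambda(v)$ with
\[
\norm{b_v-a_v}=O(n^{10}\tau).
\]
\end{lemma}

\begin{proof}
For every attached anchor, choose one index to which it is attached. Let
$K_0$ and $K_1$ be the sets of indices chosen for the two labels. Then
$|K_0|+|K_1|\ge(1-7\sqrt\eps)m$.

The sets $K_0$ and $K_1$ are disjoint. Otherwise, two anchors $b,b'$ of
opposite labels would both own two interfaces $\{v,u\}$ and $\{v,u'\}$. By
Lemma~\ref{lem:layers}(b), the vector $b-b'$ would be almost parallel to both
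$a_v-a_u$ and $a_v-a_{u'}$. These two vectors form an angle of $\pi/3+o(1)$.

Suppose that one of $K_0,K_1$ has $q$ elements in $I$ and $q'$ elements in
$J$. An interface between them cannot be owned by both corresponding anchors,
which are distinct and have the same label. Hence $qq'\le(q+q')k/\ell$, and
$\min\{q,q'\}\le2k/\ell=o(m)$. So each of $K_0,K_1$ lies in one of $I,J$,
apart from $o(m)$ elements. Each then has at least $k-7\sqrt\eps\,m-o(m)$
elements. By disjointness, they lie on opposite sides.

Discard the $o(m)$ exceptional indices, and write $b_v$ for the anchor of a
remaining index $v$. Join $i\in I$ to $j\in J$ if both $b_i$ and $b_j$ own
$\{i,j\}$. At most $mk/\ell$ pairs are not joined. Discard the $o(m)$ indices
that lie in more than $k/10$ such pairs, and call the remaining set $K$. It
has the required size. In the resulting bipartite graph, two vertices on the
same side have at least two common neighbors. In particular, the diameter is
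at most three, and adjacent edges lie on a common $4$-cycle.

For every edge, Lemma~\ref{lem:layers}(b) gives
\begin{equation}\label{eq:tie}
s_{b_i}-s_{b_j}=\alpha_{ij}(s_{a_i}-s_{a_j})+O(n\tau|\alpha_{ij}|).
\end{equation}
Here $\alpha_{ij}$ is positive if $b_i$ has label $1$, and negative
otherwise. Add the linear parts of~\eqref{eq:tie} with alternating signs
around a $4$-cycle $i,j,i',j'$. The left sides cancel, so
\[
(\alpha_{ij}-\alpha_{ij'})a_i+(\alpha_{i'j'}-\alpha_{i'j})a_{i'}
+(\alpha_{i'j}-\alpha_{ij})a_j+(\alpha_{ij'}-\alpha_{i'j'})a_{j'}
\]
has norm $O(n\tau)$ times the largest of the four numbers $|\alpha|$. The
four planted anchors are almost orthogonal. The four numbers $\alpha$
therefore agree up to a factor $1+O(n\tau)$.

Since the diameter is bounded, there is one $\alpha\ne0$ with
$\alpha_{ij}=\alpha(1+O(n\tau))$ on all edges. Also
$\norm{s_{a_i}-s_{a_j}}_\infty=O(n)$. Summing~\eqref{eq:tie} along short
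paths gives $L\in\R^n$ and $\beta\in\R$ such that
\[
s_{b_v}(x)=\alpha s_{a_v}(x)+\ip Lx+\beta+O(n^2\tau|\alpha|)\qquad(v\in K).
\]
We now use the fact that the slope of a score determines its constant term.
Comparing coefficients gives
\[
b_v=\alpha a_v+L+O(n^2\tau|\alpha|),\qquad
\norm{b_v}^2=\alpha\norm{a_v}^2-2\beta+O(n^2\tau|\alpha|).
\]
Substitute the first equation into the second and divide by $\alpha$. For a
number $\beta'$ independent of $v$, we obtain
\[
(\alpha-1)\norm{a_v}^2+2\ip L{a_v}+\beta'
=O\bigl(n^3\tau(1+|\alpha|+\norm L)\bigr)\qquad(v\in K).
\]
Since $|K|\ge m/2$, Lemma~\ref{lem:position} yields
$|\alpha-1|+\norm L=O(n^9\tau(1+|\alpha|+\norm L))$. Hence
$|\alpha-1|+\norm L=O(n^9\tau)$, which proves the distance bound. Since
$\alpha>0$, each $b_v$ has label $\lambda(v)$.
\end{proof}

\subsection{Recovering every anchor}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
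Take $K$ and $b_v$ from Lemma~\ref{lem:core}. Every input is within
$(2+o(1))\sqrt n$ of each $b_v$, so anchors of norm greater than $4\sqrt n$
win no inputs. We ignore them below.

Given $e$ and $t$, let $p$ be the mean of $\mu_{e,t}$. Call $x\in G_e$
\emph{typical} if $|\ip b{x-p}|\le n^{4/5}$ for all anchors $b$. By
Hoeffding's inequality and~\eqref{eq:transfer}, typical inputs have
$\nu^\pm$-measure at least $1-n^{-2}$.

\paragraph{No anchor is short.}
Take $t=t_0$ and an interface owned by some $b_v$. Then $b_v$ wins a typical
input $x$. Since $\norm p=o(\sqrt n)$, every anchor $b$ has
$s_b(x)=-\norm b^2/2+o(n)$. From $s_b(x)\le s_{b_v}(x)$ we conclude that
\begin{equation}\label{eq:long}
\norm b^2\ge(1-o(1))n\qquad\text{for all anchors }b .
\end{equation}

\paragraph{Choosing a reference index.}
An anchor $b$ satisfies $\ip b{\sigma_u}>n/100$ for fewer than
$q=2\cdot10^5$ indices $u$. Indeed, summing over $q$ such indices and
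using~\eqref{eq:orth} would give $qn/100\le(4+o(1))\sqrt q\,n$, which is
false. At most $17\sqrt\eps\,m$ anchors are not of the form $b_v$, and
\[
q\cdot17\sqrt\eps\,m=0.34\,m<k-8\sqrt\eps\,m .
\]
Also $\ip{b_v}{\sigma_u}=o(n)$ for $v\ne u$. Each of $K\cap I$ and $K\cap J$
therefore contains an index $u$ such that
\begin{equation}\label{eq:reference}
\ip b{\sigma_u}\le n/100\qquad\text{for all anchors }b\ne b_u .
\end{equation}

\paragraph{An anchor near each vertex.}
Fix any $v\in[m]$. Choose $u$ as above with $\lambda(u)\ne\lambda(v)$, and
take $e=\{u,v\}$ and $t=1/4$. Suppose that $b\ne b_u$ wins a typical input
$x$. Then
\[
\tfrac14\ip b{\sigma_u+\sigma_v}-\tfrac12\norm b^2+o(n)
=s_b(x)\ge s_{b_u}(x)=-\tfrac14n+o(n).
\]
By~\eqref{eq:reference}, $\ip b{\sigma_v}\ge2\norm b^2-n-n/100-o(n)$.
Together with~\eqref{eq:long}, this gives
\[
\norm{b-\sigma_v}^2\le3(n-\norm b^2)+n/50+o(n)\le n/16 .
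\]
Typical inputs in the layer with value $\lambda(v)$ cannot be won by $b_u$.
Their winners prove part~(a).

\paragraph{A single active anchor.}
Assume the hypothesis of part~(b). Since $\sigma_v\notin G_e$, every typical
input is won by $h$ or $b_u$. Thus $h$ wins the typical inputs in one layer,
and $b_u$ wins those in the other. Lemma~\ref{lem:layers}(b) gives
\[
s_h-s_{b_u}=\alpha(s_{a_v}-s_{a_u})+O(n\tau\alpha),\qquad\alpha>0 .
\]
Put $w=a_v-a_u$. Both $h-b_u$ and $w$ have norm $\Theta(\sqrt n)$, so
$\alpha=\Theta(1)$. Comparing coefficients, we get
\[
h=a_u+\alpha w+O(n^{10}\tau),\qquad
\norm h^2-\norm{a_u}^2=\alpha\bigl(2\ip{a_u}w+\norm w^2\bigr)+O(n^{11}\tau).
\]
Substitution yields $\alpha(\alpha-1)\norm w^2=O(n^{11}\tau)$. Hence
$\alpha=1+O(n^{10}\tau)$, and $\norm{h-a_v}=O(n^{11}\tau)\le\sqrt\tau$.
\end{proof}

\section{Counting exposed interfaces}\label{sec:count}

We show that an exposed interface determines about $n\ell^2$ bits of a
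planted anchor, and that one point of $P\cup N$ can supply only about this
many bits. We use two standard results.
\begin{itemize}[leftmargin=*]
\item John's theorem~\cite{John}: a centrally symmetric convex body $Q$ in
dimension at most $n$ contains a centered ellipsoid $\mathcal E$ with
$Q\subseteq\sqrt n\,\mathcal E$.
\item A case of the Hanson--Wright inequality~\cite{RV}: if $\Pi$ is an
orthogonal projection of rank $q$ and $z$ is a uniform sign vector, then
$\Pr[\norm{\Pi z}^2\le q/2]\le2\exp(-\Omega(q))$.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Assume the conclusion of Lemma~\ref{lem:layers}. Suppose that $A,P,N$ violate
the proposition, and put $r=|P|+|N|<m-|A|-\eps m$. Set
$\eta=\gamma^2\tau/(2n^2)$.

\paragraph{Fixed samples of the faces.}
A \emph{face} $\Phi$ is the set of inputs obtained by fixing all coordinates
outside a set $S$. For $z\in\Phi$, let $\bar z$ be obtained by negating the
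coordinates in $S$. The \emph{density} of a subset of $\Phi$ is its size
divided by $|\Phi|$.

Halfspaces cut out at most $2^{(n+1)^2}$ subsets of a face. By random
sampling and a union bound, every face contains a set $X_\Phi$ of size
$m^{O(1)}/\eta$ that meets every intersection of at most $5m$ halfspaces
having density at least $\eta/(4n)$. This is a net in the sense of Haussler
and Welzl~\cite{HW}. Fix these sets independently of the numbers $\xi_{v,c}$.

\paragraph{Antipodal pairs near an interface.}
Let $e$ be exposed, with the set $U$ from the definition. Write $W=W_e$ and
$\mu=\mu_{e,t_0}$, and let $w$ be the slope of $W$. Fix any set $S_0$ of at
least $n/\ell$ coordinates.

Draw $x,x'$ independently from $\mu$. Let $\Phi$ be the smallest face
containing them, with free coordinates $S$ and center $o=(x+x')/2$. Given
$\Phi$, the point $x$ is uniform in $\Phi$ and $x'=\bar x$.

With probability at least $(\gamma\tau/n)^2$, both points belong to
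$U\cap\{|W|\le2\tau\}$, and then $|W(o)|\le2\tau$. The set $S$ contains at
least a third of $S_0$, except with probability $\exp(-\Omega(n/\ell))$,
which is less than $(\gamma\tau/n)^2/2$. On the other hand,
Lemma~\ref{lem:layers}(a) gives
\[
\Pr[|W(o)|\le2\tau]=\Pr[|W(x)+W(x')|\le4\tau]\le\tau .
\]
By averaging, there is a face $\Phi$ with $|W(o)|\le2\tau$ and
$|S\cap S_0|\ge|S_0|/3$ in which
\[
Z=\{z\in\Phi:z\in U\text{ and }\bar z\in U\}
\]
has density at least $(\gamma\tau/n)^2/(2\tau)=\eta$.

For $z\in Z$, the numbers $W(z)$ and $W(\bar z)$ have the same sign, and
their sum has absolute value at most $4\tau$. Their difference is
$2\ip{w_S}{z_S}$. Therefore the restriction $w_S$ belongs to the symmetric
convex body
\[
Q=\{u\in\R^S:\norm u\le n,\ |\ip u{z_S}|\le2\tau\text{ for all }z\in Z\cap X_\Phi\}.
\]
This body depends only on $\Phi$ and on the set $Z\cap X_\Phi$.

\paragraph{The body is thin in almost all directions.}
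Let $u_1,\ldots,u_q$ be orthonormal vectors along those axes of the John
ellipsoid of $Q$ whose semi-length is at least $4\tau$. Every point of $Q$
is within $4\tau\sqrt n$ of their span. Since $4\tau u_i\in Q$, each of the
$2q$ sets
\[
\{z\in Z:\pm\ip{u_i}{z_S}>1/2\}
\]
misses $X_\Phi$. It is cut out by at most $2(|N|+m+2)+1\le5m$ halfspaces,
so its density is less than $\eta/(4n)$. Removing these sets from $Z$ leaves
density at least $\eta/2$. On what remains,
$\sum_i\ip{u_i}{z_S}^2\le q/4$. The Hanson--Wright inequality now gives
$q=O(\log(1/\eta))=O(\ell^2)$.

Repeat the construction, taking $S_0$ to be the set of coordinates that are
not free in any earlier face. After at most $\ell$ faces, fewer than $n/\ell$
coordinates remain. Restrict the span obtained for each face to the
coordinates it covers for the first time, and leave the uncovered coordinates
unrestricted. The direct sum is a subspace $V\subseteq\R^n$ with
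\begin{equation}\label{eq:subspace}
\dim V\le n/\ell+O(\ell^3)\le2n/\ell,\qquad
\min_{u\in V}\norm{w-u}\le4\tau\sqrt{n\ell}\le n\tau .
\end{equation}
Doing this for every $v\notin A$ produces subspaces $V_v$.

\paragraph{Counting descriptions.}
Record $A$, $|P|$, and $|N|$. For each $v\notin A$, record its partner in
$A$, the index of the point of $P$ that defines $U$, and the list of faces.
There are $2^{O(mn\ell)}$ choices.

Next, record the sign of $s_b(x)-s_{b'}(x)$ for all $b\in P$, $b'\in N$, and
all sample points $x$ of the listed faces and their antipodes. These are the
signs of $H\le m^{O(1)}/\eta=2^{\ell^2+O(\ell^{3/2})}$ linear functions of
the $r(n+1)$ coefficients of the scores. Such functions have at most
$(2H+1)^{r(n+1)}$ sign patterns. The total number of records for a given $r$
is thus at most
\[
2^{rn\ell^2+o(mn\ell^2)}.
\]
A record determines all the sets $Z\cap X_\Phi$, because $G_e$ depends only
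on the fixed vertices $\sigma_v$. Hence it determines all the subspaces $V_v$.

Fix a record whose subspaces have dimension at most $2n/\ell$, and condition
on the planted anchors indexed by $A$. The vector $w$ in~\eqref{eq:subspace}
is, up to sign, $a_v$ minus a fixed anchor. It is therefore uniform in a box
of side $\rho$, and $\norm w\le3\sqrt n$. Cover the ball of radius $4\sqrt n$
in $V_v$ by at most $(n/\tau)^{2n/\ell}$ balls of radius $\tau$. It follows
that the distance bound in~\eqref{eq:subspace} has probability at most
\[
(n/\tau)^{2n/\ell}\,(4n\tau/\rho)^n=2^{-n\ell^2+O(n\ell)}.
\]
These events are independent for $v\notin A$. Since $m-|A|-r>\eps m$, the
probability that they all hold for some record is at most
$2^{-\eps mn\ell^2+o(mn\ell^2)}=o(1)$.
\end{proof}

\section{Consequences and further questions}\label{sec:consequences}

\begin{corollary}[Recovery from the truth table]\label{cor:unique}
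With high probability, the following statements hold.
\begin{enumerate}[(a)]
\item Every local variant of $f$ has NN complexity at least $m$.
\item Every representation of a local variant by exactly $m$ anchors
consists of points $h_1,\ldots,h_m$, where $h_v$ has label $\lambda(v)$ and
$\norm{h_v-a_v}\le2^{-(\log m)^2/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In a representation with at most $m$ anchors, the $m$ disjoint sets $B_v$
are nonempty by Theorem~\ref{thm:rigid}(a). Each is therefore a singleton,
and Theorem~\ref{thm:rigid}(b) applies.
\end{proof}

Corollary~\ref{cor:separation} also shows that NN complexity is not monotone
under restrictions. Fixing a variable on which the function does not depend
can increase it by a constant factor. In particular, the extra dimension in
the conversion of~\cite{DPR} cannot be removed while preserving the size.

We leave several questions open. The largest size at which
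Theorem~\ref{thm:rigid} holds lies between $(1+\eps)m$ and $2m$. Likewise,
the worst-case ratio $\NN/\MP$ lies between $1+\eps/3$ and $2$, and we do not
know its value. Our examples are random, and it would be useful to have
explicit ones. We have not shown that the min-plus bound in
Theorem~\ref{thm:redina} is attained for every $d$. The last step of our
rigidity proof uses Euclidean distances and does not apply to arbitrary
forms. The questions on resolution in~\cite[Section~7]{Redina} are not
addressed here.

\appendix
\section{Proof of the thin-layer estimates}\label{app:layers}

We prove Lemma~\ref{lem:layers} by a Fourier argument of the kind used for
local limit theorems in random number partitioning~\cite{BCP}. Fix
$e=\{i,j\}$ and $t$, and put $w=a_i-a_j$. All exceptional probabilities below
are $\exp(-\Omega(n^{1/5}))$, so a union bound over $e$ and $t$ is valid.

For any function $q$ on the cube and any $u\in\R$, Fourier inversion gives
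\begin{equation}\label{eq:fourier}
\E_\mu[q\,\kappa_\pm(W-u)]
=\frac1{2\pi}\int\widehat\kappa_\pm(\omega)\,e^{-\mathrm i\omega u}\,
\E_\mu[q\,e^{\mathrm i\omega W}]\,d\omega ,
\end{equation}
where
\[
\widehat\kappa_\pm(\omega)=e^{\mp\mathrm i\tau\omega}
\Bigl(\frac{\sin(\tau\omega/2)}{\tau\omega/2}\Bigr)^2 .
\]
We have $|\widehat\kappa_\pm|\le1$ and $\int|\widehat\kappa_\pm|=2\pi/\tau$.

\subsection{High frequencies}

Let $\Delta$ be the set of coordinates where $\sigma_i$ and $\sigma_j$
differ. By~\eqref{eq:orth}, $|\Delta|\ge n/3+2$. For $c\in\Delta$, the bit
$x_c$ is unbiased under $\mu$, and $2\le|w_c|\le3$. If $q=\prod_{c\in S}x_c$
with $|S|\le2$, then
\[
|\E_\mu[q\,e^{\mathrm i\omega W}]|\le\prod_{c\in\Delta\setminus S}|\cos(\omega w_c)| .
\]
For $|\omega|\le1$, this product is $\exp(-\Omega(n\omega^2))$.

For $|\omega|>1$, condition on $a_j$. The numbers $\omega w_c$ are then
independent and uniform on intervals of length at least $\rho$. Each factor
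has expectation $1-\Omega(\rho^2)$, so the product has expectation
$\exp(-\Omega(n^{3/5}))$. Integrate against $|\widehat\kappa_\pm|$, apply
Markov's inequality, and take a union bound over $S$.

We conclude that, outside an exceptional event, the frequencies
$|\omega|>n^{-2/5}$ contribute at most $\exp(-\Omega(n^{1/5}))\le\tau^2$
to~\eqref{eq:fourier}, for every monomial $q$ of degree at most two and every
$u$. For the polynomials $q=1,Y,Y^2$ used below, their contribution is
$O(n\tau^2)=o(\tau/\sqrt n)$.

\subsection{Low frequencies}

As a function of the numbers $\xi_{v,c}$, the quantity
\[
\E_\mu W=t\ip{a_i-a_j}{\sigma_i+\sigma_j}-\tfrac12\bigl(\norm{a_i}^2-\norm{a_j}^2\bigr)
\]
has mean zero. It is a sum of $2n$ independent terms, each with range
$O(\rho)$. By Hoeffding's inequality, we may assume $|\E_\mu W|\le n^{2/5}$.

Put $X_c=x_c-\E_\mu x_c$ and $v_c=\E_\mu X_c^2\in[3/4,1]$. The variance of
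$W$ is $\Sigma=\sum_cv_cw_c^2=\Theta(n)$. For $|\omega|\le n^{-2/5}$, Taylor
expansion gives
\[
\psi(\omega):=\E_\mu e^{\mathrm i\omega W}
=\exp\bigl(\mathrm i\omega\,\E_\mu W-\Sigma\omega^2/2+O(n^{-1/5})\bigr).
\]
The integral of $|\psi|$ over this range is $O(n^{-1/2})$. Since
$\E_\mu W=o(\sqrt\Sigma)$, equation~\eqref{eq:fourier} yields
\[
\E_\mu\kappa_\pm(W)=\frac{1+o(1)}{\sqrt{2\pi\Sigma}},\qquad
\sup_u\E_\mu\kappa_+(W-u)=O(n^{-1/2}).
\]
We have $\kappa_+\ge1/(2\tau)$ on an interval of length $\tau$. Thus $W$ lies
in any interval of length $8\tau$ with probability $O(\tau/\sqrt n)$. This
proves part~(a).

Now let $Y=\beta+\sum_cy_cX_c$ be any affine function with $\E_\mu Y^2=1$
that is uncorrelated with $W$. Explicitly,
\[
\beta^2+\sum_cv_cy_c^2=1,\qquad\sum_cv_cy_cw_c=0 .
\]
In particular, $\sum_c|y_c|=O(\sqrt n)$ and $\norm Y_\infty=O(\sqrt n)$. For
$|\omega|\le n^{-2/5}$,
\[
\zeta_c:=\frac{\E_\mu[X_ce^{\mathrm i\omega w_cX_c}]}{\E_\mu e^{\mathrm i\omega w_cX_c}}
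=\mathrm i\omega v_cw_c+O(\omega^2),\qquad
\frac{\E_\mu[X_c^2e^{\mathrm i\omega w_cX_c}]}{\E_\mu e^{\mathrm i\omega w_cX_c}}
=v_c+O(|\omega|).
\]
Hence $\sum_cy_c\zeta_c=O(\omega^2\sqrt n)=o(1)$. By independence of the
coordinates,
\begin{align*}
\E_\mu[Ye^{\mathrm i\omega W}]
&=\psi(\omega)\Bigl(\beta+\sum_cy_c\zeta_c\Bigr)=O(|\psi(\omega)|),\\
\E_\mu[Y^2e^{\mathrm i\omega W}]
&=\psi(\omega)\Bigl(\Bigl(\beta+\sum_cy_c\zeta_c\Bigr)^2
+\sum_cy_c^2\bigl(v_c+O(|\omega|)\bigr)\Bigr)=(1+o(1))\psi(\omega).
\end{align*}
Write $\E_\pm$ for expectation under $\nu^\pm$. The second identity gives
$\E_+Y^2=1+o(1)$. In the present range,
$|\widehat\kappa_+-\widehat\kappa_-|\le2\tau$. For $q=1$ and $q=Y$, it
follows that $\E_\mu[q\kappa_\pm(W)]=O(n^{-1/2})$ and that the values for the
two signs differ by $O(\tau/\sqrt n)$. Therefore
\begin{equation}\label{eq:moments}
\E_+|Y|\ge\frac{\E_+Y^2}{\norm Y_\infty}=\Omega(n^{-1/2}),\qquad
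\E_+Y-\E_-Y=O(\tau).
\end{equation}

\subsection{Functions that separate the layers}

Let $F$ be as in part~(b). Write $F=\alpha W+RY$, with $R\ge0$ and $Y$ as
above, and put $\alpha_+=\max\{\alpha,0\}$. On the support of $\nu^+$, the
inequality $F>0$ implies $RY\ge-2\alpha_+\tau$. It fails on a set of measure
at most $n^{-2}$, where we use $|Y|=O(\sqrt n)$. Arguing in the same way for
$\nu^-$, we obtain
\[
R\,\E_\pm|Y|\le\pm R\,\E_\pm Y+4\alpha_+\tau+O(Rn^{-3/2}).
\]
Add these two inequalities and apply~\eqref{eq:moments}. The result is
$R=O(\sqrt n\,\tau\alpha_+)$. If $\alpha\le0$, then $R=0$ and $F\le0$ on the
support of $\nu^+$, contrary to the hypothesis. Thus $\alpha>0$ and
$\norm{F-\alpha W}_\infty=R\norm Y_\infty=O(n\tau\alpha)$. \qed

\section{Proof of general position}\label{app:position}

We prove Lemma~\ref{lem:position}. Normalize the largest coefficient of
$q(a)=\alpha\norm a^2+\ip La+\beta$ to have absolute value one. For fixed $q$
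and $v$, we claim that
\[
\Pr\bigl[|q(a_v)|\le2n^{-5}\bigr]\le n^{-1/2}.
\]
Each coordinate of $a_v$ is uniform on an interval of length $\rho$ inside
$[-2,2]$. There are three cases.

If $|\alpha|\ge n^{-3}$, fix all coordinates but one. The resulting quadratic
has absolute value at most $2n^{-5}$ on a set of length $O(1/n)$. The
probability is $O(n^{-4/5})$.

If $|\alpha|<n^{-3}$ and some $|L_c|\ge n^{-2}$, then the derivative in
coordinate $c$ has absolute value at least $n^{-2}/2$. The probability is
$O(n^{-3}/\rho)$.

In the remaining case $|\beta|=1$, and $|q(a_v)|\ge1/2$ always. This proves
the claim.

By independence, the probability that $|q(a_v)|\le2n^{-5}$ for at least $m/2$
indices is at most $2^mn^{-m/4}$. The normalized coefficient vectors have an
$n^{-7}$-net in the maximum norm of size at most $(3n^7)^{n+2}$. Moving to
the nearest net point changes each $q(a_v)$ by at most $n^{-5}$. Since
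$m\ge100n$, a union bound over the net completes the proof. \qed

\end{document}
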